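# Simultaneous Empirical Likelihood Testing of Cross-Covariances: Rare Phenotypes and Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A phenome-wide association study (PheWAS) tests whether a fixed number of markers is uncorrelated with each of $p$ phenotypes. We study the Benjamini–Hochberg procedure applied to the chi-squared $p$-values of a blockwise empirical likelihood statistic. We assume $n$ independent and identically distributed subjects and a Lindeberg-type tail condition. For bounded, nondegenerate data this condition holds when $\log p=o(n)$. For rare binary phenotypes and bounded, nondegenerate markers, it holds when the expected number of cases is of larger order than $\log p$.

There are two main results. First, with no assumption on the dependence among phenotypes, the false discovery rate (FDR) at a fixed level is inflated by at most a power of $\log\log p$, in place of the Benjamini–Yekutieli factor $\log p$. Second, under a condition on pairwise correlations alone, the false discovery proportion (FDP) converges to its nominal value whenever the number of rejections diverges. We also show that any procedure needs order $\log p$ cases to find polynomially sparse signals. The usual Hotelling-type statistic can lose FDP control once $\log p\ge n^{2/3}$, even with its exact null distribution and independent null phenotypes.

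**Keywords:** Arbitrary dependence, empirical likelihood, false discovery rate, maximal inequality, PheWAS.

## 1 Introduction

Two difficulties arise when the procedure of Benjamini and Hochberg (1995) (B-H) is used with many tests. The $p$-values come from a limit theorem, which must be accurate far into the tail. They are also dependent, and the general remedy of Benjamini and Yekutieli (2001) (B-Y) divides the level by about $\log p$. For arbitrary $p$-values that factor cannot be improved (Guo and Rao, 2008). This paper shows that a suitable test statistic greatly reduces both difficulties when the subjects are independent.

### 1.1 PheWAS with Rare and Dependent Phenotypes

Let $Y\in\mathbb R^d$ be a vector of markers, with $d$ fixed, and let $X_1,\dots,X_p$ be phenotypes. Cai, Cai, Liao and Liu (2019), hereafter CCLL, formulated PheWAS as the simultaneous testing of
$$H_{0i}:\ \sigma_i:=\operatorname{Cov}(Y,X_i)=0,\qquad 1\le i\le p .$$
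These hypotheses do not assert independence, so permutation tests are not exact for them. CCLL proved FDR and FDP control for a truncated B-H procedure with Hotelling-type statistics. They assumed $p\le n^\beta$, moments of order above $8\beta+4$, score covariances bounded away from singularity, and weak correlation for most pairs of tests.

Medical records strain these assumptions. Many diagnoses are rare, which makes their scores skewed and nearly degenerate. Comorbidity and the intensity of care can link almost all phenotypes. We therefore ask how few cases a phenotype may have, and how much harm unrestricted dependence can do.

### 1.2 Multiple Testing of Cross-Covariances beyond Gaussian Approximation

For Student statistics, normal calibration is accurate when $\log p=o(n^{1/3})$, and bootstrap calibration when $\log p=o(n^{1/2})$ (Fan, Hall and Yao, 2007; Liu and Shao, 2014). When only correlations are restricted, the FDR theorem of Liu and Shao (2014) requires $\log p=O(n^\zeta)$ with $\zeta<3/23$. Liu, Shao, Shi and Xu (2026) and Jing, Liu, Wang and Zhou (2026) reached the range $o(n^{1/3})$ for Hotelling's statistic under a third moment.

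For exactly Gaussian statistics, dependence can push the FDR of B-H above its level (Dobriban, 2026; Lei, 2026). Wei (2026) gave bounds that are uniform in the dimension and the covariance. These do not transfer to our setting, in which the vector of sample covariances need not be close to Gaussian at the relevant thresholds.

We use empirical likelihood (Owen, 1990) and require only a tail condition on each null score, (C1) below. The results are as follows.

1. Under arbitrary dependence, the FDR at level $\alpha\ge1/p$ is at most $C\alpha\log(e/\alpha)(\log\log p)^{C_0}$. This is a finite-sample bound (Theorem 3.1).
2. Under a correlation condition of the kind used by CCLL, the FDP is asymptotically exact when the number of rejections diverges (Theorems 3.2 and 3.3). For bounded, nondegenerate data this holds throughout $\log p=o(n)$.
3. With slowly growing blocks the procedure keeps the detection threshold of CCLL. The order $\log p$ for the number of cases cannot be lowered (Theorems 3.4 and 3.5).

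### 1.3 Structure of the Paper

Section 2 defines the statistic and the procedures. Section 3 states the results and explains why recalibrating the Hotelling-type statistic is not enough. Section 4 discusses limitations, and Section 5 contains the proofs.

## 2 Methodology

We observe $n$ i.i.d. copies of $(Y,X_1,\dots,X_p)$, whose law may depend on $n$. Divide the subjects, without looking at the data, into $N=\lfloor n/m\rfloor$ blocks of size $m\ge2$. Let $U_{ki}\in\mathbb R^d$ be the unbiased sample covariance of $Y$ and $X_i$ in block $k$. The rows $(U_{ki})_{i\le p}$ are i.i.d., and $\mathbb EU_{ki}=\sigma_i$. Blocks of size two were used to remove the unknown means by Liu, Shao, Shi and Xu (2026).

The test statistic is the empirical likelihood ratio in its dual form,
$$\ell_i=2\sup_{\lambda\in\mathbb R^d}\sum_{k=1}^N\log(1+\lambda^\top U_{ki}),$$
where $\log x=-\infty$ for $x\le0$. Let $\mathcal H_0=\{i:\sigma_i=0\}$, $p_0=|\mathcal H_0|$ and $G(t)=\mathbb P(\chi^2_d\ge t)$. Put
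$$R(t)=\sum_{i=1}^pI(\ell_i\ge t),\qquad V(t)=\sum_{i\in\mathcal H_0}I(\ell_i\ge t).$$

**B-H procedure.** Reject $H_{0i}$ if $\ell_i\ge\hat t$, where $\hat t=\inf\{t\ge0:\ pG(t)\le\alpha\max(R(t),1)\}$.

**Truncated procedure (CCLL).** Use the threshold $\hat t$ if $\hat t\le b_p=2\log p+(d-3)\log\log p$. Otherwise use $a_p=2\log p+(d-1)\log\log p$.

The FDP is the fraction of rejections that belong to $\mathcal H_0$, taken to be zero if there are none. The FDR is its mean. The inequality defining $\hat t$ is an equality at $\hat t$, so for B-H
$$\mathrm{FDP}=\alpha\,\frac{V(\hat t)}{pG(\hat t)}.\tag{2.1}$$

The statistic is chosen because $\prod_k(1+\lambda^\top U_{ki})$ is linear in each observation. Two exact identities follow for null indices.

- The product of two such expressions has mean $\{1+\lambda^\top\operatorname{Cov}(U_{1i},U_{1j})\mu\}^N$, which involves no higher moment.
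- Resampling each block with probability $1-r$ and averaging replaces $\lambda$ by $r\lambda$, simultaneously for all null phenotypes.

The first identity underlies the exact theory. The second underlies the bound under arbitrary dependence.

## 3 Theoretical results

Assume that $\Omega_i=\operatorname{Cov}(U_{1i})$ is finite and nonsingular, and set $\xi_{ki}=\Omega_i^{-1/2}(U_{ki}-\sigma_i)$. We drop $k$ when referring to a generic block. Let $\rho_{ij}=\|\mathbb E\xi_i\xi_j^\top\|_{\rm op}$ and $\tau^*=3\log p$.

**(C1)** *with parameter $\eta>0$.* For every $i\in\mathcal H_0$,
$$\tau^*\,\mathbb E\big[|\xi_i|^2;\ |\xi_i|>\eta\sqrt{N/\tau^*}\big]\le\eta^3 .$$

**(C2)** *with parameter $\theta\in[0,1)$.* For some $\delta>0$ and $r_p=o(1/\log p)$,
$$\sum_{i\ne j\in\mathcal H_0:\ \rho_{ij}>r_p}p^{\{2(1-\theta)+\delta\}\rho_{ij}/(1+\rho_{ij})}=o\{p^2(\log p)^{-4}\}.$$

Write $Z_i=(Y-\mathbb EY)(X_i-\mathbb EX_i)$ and $\Sigma_{Z_i}=\operatorname{Cov}(Z_i)$. With centered variables,
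$$U_{1i}=\frac1m\sum_aY_aX_{ai}-\frac1{m(m-1)}\sum_{a\ne b}Y_aX_{bi},$$
and hence
$$m\operatorname{Cov}(U_{1i},U_{1j})=\operatorname{Cov}(Z_i,Z_j)+\frac{\operatorname{Cov}(X_i,X_j)\operatorname{Cov}(Y)+\sigma_j\sigma_i^\top}{m-1}.\tag{3.1}$$

**Remark 1.** Let $\lambda_*=\min_i\lambda_{\min}(\Sigma_{Z_i})$. If $|Y|,|X_i|\le K$, then $|\xi_i|\le3K^2\sqrt{m/\lambda_*}$, so (C1) holds with
$$\eta=8K^2m\sqrt{\log p/(n\lambda_*)} .$$
For a binary phenotype of prevalence $\pi_i\le1/2$, we have $\Sigma_{Z_i}\succeq\frac14\pi_i\operatorname{Cov}(Y\mid X_i=1)$. Suppose that $m$ is fixed and the markers are uniformly nondegenerate among cases. Then $\eta$ is small once $\min_in\pi_i$ is a large multiple of $\log p$.

For unbounded data, suppose that $\lambda_*\ge c$ and that $Z_i$, $Y$ and $X_i$ have bounded $q$th moments for some $q>2$. Then $\mathbb E|\xi_i|^q\le Cm^{q/2}$, and (C1) holds with $\eta\to0$ when $\log p=o\{(n/m^2)^{1-2/q}\}$.

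**Remark 2.** CCLL use the canonical correlation $\rho^*_{ij}$ of $Z_i$ and $Z_j$. For null indices, (3.1) and the Cauchy–Schwarz inequality give $\rho_{ij}\le\max\{\rho^*_{ij},|\operatorname{corr}(X_i,X_j)|\}$. The three quantities are equal if $Y$ is independent of $(X_i,X_j)$. The correlation condition of CCLL, read with $\rho_{ij}$, implies (C2) with $\theta=0$.

### 3.1 FDR and FDP Control

The first theorem makes no assumption about dependence or about the alternatives.

**Theorem 3.1.** *There are an absolute constant $C_0$ and constants $c_d,C_d>0$ with the following property. If (C1) holds with $\eta\le c_d$, $p\ge16$ and $1/p\le\alpha<1$, then the B-H procedure satisfies*
$$\mathrm{FDR}\le C_d\,\alpha\log(e/\alpha)\,(\log\log p)^{C_0}.$$

In particular, for fixed $\alpha$ and large $p$, running B-H at level $\alpha(\log\log p)^{-C_0-1}$ controls the FDR at $\alpha$ under these assumptions.

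In the remaining results $n,p\to\infty$.

**Theorem 3.2.** *Suppose that (C1) holds with $\eta\to0$. Then*
$$\max_{i\in\mathcal H_0}\ \sup_{0\le t\le6\log p}\left|\frac{\mathbb P(\ell_i\ge t)}{G(t)}-1\right|\to0.\tag{3.2}$$
*If (C2) also holds and $p^{1-\theta}G(t_p)\to\infty$, then*
$$\sup_{0\le t\le t_p}\left|\frac{V(t)}{pG(t)}-\frac{p_0}p\right|\to0\quad\text{in probability}.\tag{3.3}$$

**Theorem 3.3.** *Fix $\alpha\in(0,1)$ and suppose that (C1) holds with $\eta\to0$.*

*(i) Under (C2) with $\theta=0$, the truncated procedure satisfies $\mathbb P(\mathrm{FDP}\le\alpha+\varepsilon)\to1$ for every $\varepsilon>0$, and $\limsup\mathrm{FDR}\le\alpha$.*

*(ii) Under (C2), if $R(\hat t)/p^\theta\to\infty$ in probability, then the B-H procedure satisfies $\mathrm{FDP}-\alpha p_0/p\to0$ in probability and $\mathrm{FDR}-\alpha p_0/p\to0$.*

These theorems use only that the rows of $(U_{ki})$ are i.i.d. They therefore also apply to testing $p$ means or mean vectors, with the raw observations in place of $U_{ki}$.

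### 3.2 Power Properties

Let $\Delta_i=N\sigma_i^\top\Omega_i^{-1}\sigma_i$.

**Theorem 3.4.** *Fix $\theta\in[0,1)$ and $c>2(1-\theta)$. Let $\mathcal S$ be a set of at least $p^\theta$ indices with $\Delta_i\ge c\log p$, and suppose that the inequality in (C1) holds on $\mathcal S$ with $\eta\to0$. Then, at any level $\alpha=p^{-o(1)}$, the fraction of $\mathcal S$ rejected by B-H tends to one in probability.*

By (3.1), $\Delta_i\sim n\sigma_i^\top\Sigma_{Z_i}^{-1}\sigma_i$ if $m,N\to\infty$ and $\operatorname{Var}(X_i)\operatorname{Cov}(Y)\preceq C\Sigma_{Z_i}$. The signal condition is then the one in CCLL.

For a lower bound, let $Y$ be a fair sign and fix $\theta,\beta\in(0,1)$. Make each phenotype an alternative independently with probability $p^{\theta-1}$. Given $Y$, let the phenotypes be independent and binary. The success probability is $\pi\le1/4$ for nulls and $\pi(1+\beta Y)$ for alternatives.

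**Theorem 3.5.** *In this model, suppose that $n\pi\le\frac14(1-\theta)\log p$. For any procedure, let $\mathrm{PO}$ be the fraction of alternatives rejected. Then $\mathrm{PO}\cdot I(\mathrm{FDP}\le\alpha')\to0$ in probability for every fixed $\alpha'<1$.*

If instead $n\pi/\log p\to\infty$ in the same model, Theorems 3.3 and 3.4 with $m=2$ give $\mathrm{FDP}\to\alpha$ and $\mathrm{PO}\to1$.

### 3.3 Relation with the existing FDR control methods

CCLL use $T_i=n\hat\sigma_i^\top\hat\Sigma_{Z_i}^{-1}\hat\sigma_i$, which we set to zero when $\hat\Sigma_{Z_i}$ is singular. One might hope to reach our range with a better approximation to its null law. Even the exact null law is not enough, because all the tests share the sample skewness of the marker.

**Proposition 3.6.** *Let $d=1$ and $Y\sim\mathrm{Bernoulli}(1/2)$. Let the null phenotypes be $\mathrm{Bernoulli}(1/4)$, independent of each other and of $Y$. Fix $\alpha\in(0,1)$ and suppose that $\log p\ge n^{2/3}$. There is a choice of $o(p)$ binary alternatives for which B-H, applied to the exact marginal $p$-values of the $T_i$, has $\liminf\mathbb P(\mathrm{FDP}>\alpha')>0$ for every $\alpha'<1$.*

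All null correlations vanish in this example, so Theorem 3.3 applies to $\ell_i$ whenever $\log p=o(n)$.

Conditional calibration (Fithian and Lei, 2022) gives exact FDR control under dependence, but needs conditional null laws that a zero covariance does not supply. For bounded data, the products in Section 2 are the betting e-values of Waudby-Smith and Ramdas (2024). They can be combined under any dependence by the method of Wang and Ramdas (2022). That route rests on Markov's inequality, whereas our results concern the chi-squared $p$-values themselves. Kitamura (2001) proved large deviation optimality of empirical likelihood on the logarithmic scale, which does not resolve the factors at issue here.

## 4 Discussion

Theorem 3.1 is a statement about order of growth. The exponent $C_0$ is not computed, and no numerical advantage over B-Y at current values of $p$ is claimed. For exactly Gaussian statistics, the dimension-free bounds of Wei (2026) are stronger. Whether a growing factor is needed under (C1) remains open.

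The statistic depends on the partition into blocks. A fixed block size costs efficiency, as (3.1) quantifies. We have not proved the same results for the profile empirical likelihood without blocks.

## 5 Proofs

### 5.1 Preliminaries

Sections 5.1–5.3 concern null indices only. Constants may depend on $d$ and on fixed auxiliary functions. We treat thresholds $t=2s$ in windows $s\in[\tau,2\tau]$, where $\tau\in[\tau_0,\tau^*]$ is a power of two. The constant $\tau_0$ is large and $\eta$ is small. Put
$$\gamma=\eta(\tau/\tau^*)^{1/3},\quad\zeta_{ki}=\sqrt{\tau/N}\,\xi_{ki},\quad O_{ki}=\{|\zeta_{ki}|>\gamma\},\quad\bar\zeta_{ki}=\zeta_{ki}I(O_{ki}^c).$$
Condition (C1) and the identity $N\mathbb E|\zeta_i|^2=d\tau$ give
$$N\mathbb E[|\zeta_i|^2;O_i]\le\gamma^3,\qquad N\mathbb E[(1+|\zeta_i|)^2;O_i]\le4\gamma,\qquad\tau/N\le2\gamma^2.\tag{5.1}$$

Off $O_{ki}$, let $W^\pm_{ki}(u)=1+u^\top\zeta_{ki}$. On $O_{ki}$, let $W^+_{ki}(u)=1+8|\zeta_{ki}|$ and $W^-_{ki}(u)=0$. Define
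$$S_i^\pm(u)=\sum_k\log W^\pm_{ki}(u),\qquad M_i^\pm=\max_{|u|\le8}S_i^\pm(u).$$
Statements without a sign hold for both signs, and we often omit $i$. Either $S\equiv-\infty$, in which case it contributes nothing below, or $S$ is concave with $S(0)\ge0$.

**Lemma 5.1.** *For $|u|\le8$, we have $\mathbb Ee^{S(u)}+\mathbb Ee^{S(u)+S(0)}\le C$. There is an event $\mathcal G$ such that $\mathbb E[1+e^{2S(u)};\mathcal G^c]\le e^{-10\tau}$ and, on $\mathcal G$,*
$$-\nabla^2S(u)=\tau\{I_d+O(\sqrt\gamma)\}\quad\text{for all }|u|\le8.$$

*Proof.* By (5.1), $\mathbb EW(u)$ and $\mathbb EW(u)W(0)$ are $1+O(\gamma/N)$. This gives the first claim.

For a unit vector $v$, let $q_k=(v^\top\bar\zeta_k)^2\le\gamma^2$. Since $W=1+O(\gamma)$ when $q\neq0$,
$$N\{\mathbb E\,W(u)^2e^{\pm q/\gamma}-1\}=\pm\tau/\gamma+O(\tau).$$
The same holds without the factor $W^2$. By Markov's inequality,
$$\mathbb E\Big[1+e^{2S(u)};\ \Big|\sum_kq_k-\tau\Big|>\sqrt\gamma\,\tau\Big]\le4e^{C\tau-\tau/\sqrt\gamma}.$$
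Let $\mathcal G$ exclude these events for the coordinate vectors and their normalized pairwise sums. On $\mathcal G$ we have $\sum_k\bar\zeta_k\bar\zeta_k^\top=\tau\{I_d+O(\sqrt\gamma)\}$, which gives the Hessian bound. ∎

On the ball, the original objective $\sum_k\log(1+u^\top\zeta_k)$ lies between $S^-$ and $S^+$. If it is negative on the whole sphere $|u|=8$, concavity confines its supremum to the ball. If it is nonnegative at some $u$ on that sphere, strong concavity gives $S^+(u/2)\ge4\tau$ on $\mathcal G$. Therefore
$$M^-\le\ell/2,\qquad\text{and}\qquad\min(\ell/2,2\tau)\le M^+\ \text{ on }\mathcal G.\tag{5.2}$$

Let $\mathcal E=\mathcal G\cap\{S(0)\le\tau/4,\ \tau/2\le M\le3\tau\}$. On $\mathcal E$, comparison of $M$ with $S(0)$ shows that the maximizer $\hat u$ satisfies $0.7\le|\hat u|\le2.5$. Within the ball,
$$S(\hat u+x/\sqrt\tau)=M-\{1+O(\sqrt\gamma)\}|x|^2/2.\tag{5.3}$$

Fix a smooth radial function $0\le\chi\le1$ that equals one on $1/2\le|u|\le3$ and is supported in $1/4\le|u|\le4$. Let $\mathcal F$ be the class of real Schwartz functions with compactly supported Fourier transform. For $\psi\in\mathcal F$, define
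$$\nu_i(B)=\tau\int\chi(u)e^{S_i(u)}I\{S_i(u)\in B\}\,du,\qquad F_i(s)=\int\psi(y-s)\,\nu_i(dy).$$
Let $c_\tau=(2\pi)^{d/2}\tau^{1-d/2}$, and let $h$ be the density of $|u|^2/2$ under $\chi(u)du$. On $[1,2]$ we have $h(x)=(2\pi)^{d/2}x^{d/2-1}/\Gamma(d/2)$. Hence, as $\tau\to\infty$,
$$c_\tau e^sG(2s)=h(s/\tau)+o(1)\quad\text{uniformly for }s\in[\tau,2\tau].\tag{5.4}$$

**Lemma 5.2.** $\ \mathbb E\Big[\sup_{s\in[\tau,2\tau]}\big\{|F(s)|+c_\tau e^sI(M\ge s)\big\};\ \mathcal E^c\Big]\le C/\tau$.

*Proof.* Lemma 5.1 handles $\mathcal G^c$. On $\mathcal G$, the gradient at the maximizer is zero or normal to the sphere. Since $S(0)\ge0$, concavity bounds its length by $M$. Thus $S\ge M-C$ within distance $(\tau+M)^{-1}$ of the maximizer, and
$$\int_{|u|\le8}e^{S(u)}du\ge c\,\tau^{-d}e^{\min(M,3\tau)} .$$
By Lemma 5.1, the event $\{S(0)>\tau/4\}$ therefore contributes at most $C\tau^{d+1}e^{-\tau/4}$. Also $\mathbb P(\mathcal G,M>3\tau)\le C\tau^de^{-3\tau}$.

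The mass of $\nu$ outside $[\tau/2,5\tau/2]$ contributes at most $C\tau^{-2}\mathbb E\nu(\mathbb R)\le C/\tau$. What remains vanishes if $M<\tau/2$. It never exceeds $C\tau e^{5\tau/2}$, which settles the case $M>3\tau$. ∎

### 5.2 Proof of Theorem 3.1

We use the maximal theorem of Stein (1961); see also Rota (1962). If $Q$ is a self-adjoint, positive semidefinite Markov operator on a probability space, then $\|\sup_{a\ge0}|Q^af|\|_2\le C\|f\|_2$ with an absolute constant $C$.

The next lemma combines this theorem with the dyadic splitting of Rademacher and Menshov. A logarithmic weak-type bound in a similar spirit, for the Euclidean heat semigroup, is as far as we recall due to Spector and Stockdale. It is not used here.

**Lemma 5.3.** *Let $(\mathcal D_a)_{a\ge0}$ be the stationary chain of such an operator $Q$. For $f\ge0$, $A>0$, $J\ge2$ and a set $B$,*
$$\mathbb P\Big(B\cap\Big\{\max_{1\le a\le J}Q^af>A\Big\}\Big)\le\frac{C\log J}{A}\,\mathbb E\big[f(\mathcal D_0);\ \mathcal D_a\in B\text{ for some }1\le a\le J\big].$$

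*Proof.* Let $\beta$ be the probability on the left. Partition that set into pieces $B_a\subset\{Q^af>A\}$, and put $H=\sum_aI(\mathcal D_a\in B_a)$. Then $\mathbb EH=\beta$.

Group the pairs $a<a'$ by the smallest dyadic interval $K$ containing both. If $c$ is the last point of its left half, the group contributes to $\mathbb EH^2$ twice
$$\Big\langle\sum_{a\in K,\,a\le c}Q^{c-a}I_{B_a},\ \sum_{a'\in K,\,a'>c}Q^{a'-c}I_{B_{a'}}\Big\rangle\le C\sum_{a\in K}\mathbb P(B_a).$$
The inequality holds because the $B_a$ are disjoint, so that duality and the maximal theorem bound each factor in $L^2$ by $C\{\sum_{a\in K}\mathbb P(B_a)\}^{1/2}$. Summing over the $O(\log J)$ levels gives $\mathbb EH^2\le C\beta\log J$. Hence $\mathbb P(H>0)\ge\beta/(C\log J)$.

By reversibility, $\mathbb E[f(\mathcal D_0)\mid\mathcal D_a,\mathcal D_{a+1},\dots]=Q^af(\mathcal D_a)$. Splitting according to the last $a$ with $\mathcal D_a\in B_a$ gives $\mathbb E[f(\mathcal D_0);H>0]\ge A\,\mathbb P(H>0)$. ∎

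**Proposition 5.4.** *Let $\gamma_0=e^{-13}$, let $\mu$ be a probability measure, and let $g_z$ be real functions of one block with*
$$\mathbb Eg_z=0,\quad g_z\ge-\gamma_0,\quad\tau/2\le N\mathbb Eg_z^2\le2\tau,\quad N\mathbb E[g_z^2;g_z>\gamma_0]\le1 .$$
*Write $g_{zk}$ for the value on block $k$. For $|x|\le12\tau$, put $\Lambda_z(x)=\sum_k\log(1+e^{x/\tau}g_{zk})$, and let*
$$Z=\sup_y\int\mu(dz)\int_{-2\tau}^{2\tau}e^{\Lambda_z(x)}I\{y\le\Lambda_z(x)\le y+1\}\,dx .$$
*Then $\mathbb E\min(1,\alpha Z)\le\alpha\log(e/\alpha)(\log\tau)^C$ for $0<\alpha\le1$ and integers $\tau\ge\tau_0$. Here $C$ and $\tau_0$ are absolute.*

*Proof.* **Step 1: reduction to a common drift.** Let $\varphi(v)=(1+v)\log(1+v)-v$, so that $0\le\varphi(v)\le v^2$. Set
$$m_z(x)=N\mathbb E[\varphi(e^{x/\tau}g_z);\ g_z\le\gamma_0].$$
Then $m_z'\asymp1$ and $|m_z''|\le C/\tau$. The mean of $\Lambda_z(x)$ under the probability density $e^{\Lambda_z(x)}$ is $m_z(x)+O(1)$.

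The function $m_z$ is a power series in $e^{x/\tau-12}\le1$ whose $k$th coefficient is at most $C\tau2^{-k}$ in absolute value. Rounding the first $C\log\tau$ coefficients divides the indices $z$ into at most $\exp(C\log^2\tau)$ classes, within which the functions $m_z$ differ by at most one.

It suffices to prove, for $\mu$ carried by one class, that
$$\mathbb P\{Z>A(\log\tau)^C\}\le C/A\qquad(A\ge1).\tag{5.5}$$
Indeed, integrating (5.5) proves the proposition for one class. Apply that bound to each class, with $\alpha$ multiplied by the mass of the class, and use the subadditivity of $\min(1,\cdot)$. The additional cost is the entropy of the class masses, which is at most $C\log^2\tau$.

Fix one function $m_\circ$ from the class and extend it linearly beyond $[-12\tau,12\tau]$. Let $y_z(x)=m_\circ^{-1}(\Lambda_z(x))$, and define
$$\mathcal N(K)=\int\mu(dz)\int_{-10\tau}^{10\tau}e^{\Lambda_z(x)}I\{y_z(x)\in K\}\,dx .$$
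Note that $\mathbb E\mathcal N(\mathbb R)=20\tau$.

**Step 2: resampling translates $\mathcal N$.** Let $Q$ replace each block, independently with probability $1-e^{-1/\tau}$, by a fresh copy. This operator is self-adjoint and positive semidefinite, and
$$Q^ae^{\Lambda_z(x)}=e^{\Lambda_z(x-a)} .$$
Let $\mathbb P_{z,x}$ be the law of the chain $(\mathcal D_a)$ started from the density $e^{\Lambda_z(x)}$. Shifting time by $a$ turns this law into $\mathbb P_{z,x-a}$. Write $y_a$ for $y_z(x-a)$ evaluated at $\mathcal D_a$, and let $L=\lceil\log^5\tau\rceil$. Call a path *regular* if
$$|y_0-x|\le\tau,\qquad|y_c-y_a+c-a|\le L\sqrt{c-a}\quad(0\le a<c\le\tau).$$
We claim that irregular paths have $\mathbb P_{z,x}$-probability at most $\tau^{-50}$ when $|x|\le11\tau$.

Let $\epsilon_a=\Lambda_z(x-a)(\mathcal D_a)-m_\circ(x-a)$. The increment $\epsilon_c-\epsilon_a$ equals $O(1)+\sum_k(D_k-\mathbb ED_k)$, where $D_k$ is the change in the $k$th logarithm. The $D_k$ are i.i.d. If a block is not replaced, then
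$$|D_k|\le C(c-a)\tau^{-1}\min(|g_{zk}|,1).$$
It is replaced with probability at most $(c-a)/\tau$. In that case we bound the old and new logarithms separately, using
$$(1+v)\log^2(1+v)\,e^{|\log(1+v)|/2}\le Cv^2\qquad(v\ge-1/2).$$
Together these give $N\mathbb E_{z,x}[D_k^2e^{|D_k|/4}]\le C(c-a)$. Consequently,
$$\mathbb E_{z,x}\exp\big\{|\epsilon_c-\epsilon_a|/(4\sqrt{c-a})\big\}\le C .$$
In the same way, $\mathbb E_{z,x}\exp\{|\epsilon_a|/(4\sqrt\tau)\}\le C$. Outside probability $\tau^{-50}$, we therefore have $|\epsilon_a|\le\sqrt\tau\log^2\tau$ and $|\epsilon_c-\epsilon_a|\le\sqrt{c-a}\log^2\tau$ for all $a<c$. Taylor expansion gives
$$y_a=x-a+\epsilon_a/m_\circ'(x-a)+O(\log^4\tau).$$
Since $1/m'_\circ$ is bounded and $(C/\tau)$-Lipschitz, the claim follows.

Call a nonnegative variable *negligible* if its mean is $O(\tau^{-40})$. Let $K\subset[-7\tau,7\tau]$ be an interval, and let $K^w$ be its $w$-neighborhood. For $a\le\tau$ and $w\ge L\sqrt a$, up to negligible terms,
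$$\mathcal N(K-a)\le Q^a\mathcal N(K^w),\qquad Q^a\mathcal N(K)\le\mathcal N(K^w-a).\tag{5.6}$$
To see this, test against a function $0\le\phi\le1$:
$$\mathbb E[\phi\,Q^a\mathcal N(K)]=\int\mu(dz)\int_{|x|\le10\tau}\mathbb E_{z,x}[\phi(\mathcal D_a);\,y_0\in K]\,dx,$$
$$\mathbb E[\phi\,\mathcal N(K-a)]=\int\mu(dz)\int_{|x-a|\le10\tau}\mathbb E_{z,x}[\phi(\mathcal D_a);\,y_a+a\in K]\,dx.$$
On regular paths, either event implies the other with $K^w$ in place of $K$, and forces $|x|\le9\tau$. This proves (5.6).

**Step 3: comparison of two resolutions.** For an integer $w\le\tau/(12L)$, let
$$D(w)=\max\big\{\mathcal N[y,y+w]/w:\ y\in\mathbb Z,\ |y|\le3\tau+12Lw\big\}.$$
Suppose that $L^5<w'\le\tau/(12L)$. Put $w=\lceil L^2\sqrt{w'}\rceil$ and $J=4Lw'$. Then $w\le w'/2$, $3J\le\tau$ and $L\sqrt{3J}\le w$. We show that, for an absolute $K_0\ge2$ and all $A\ge1$,
$$\mathbb P\{D(w)>K_0A,\ D(w')\le A,\ \mathcal N(\mathbb R)\le A\tau\}\le C(\log\tau)/A.\tag{5.7}$$

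For $b\in J\mathbb Z\cap[-6\tau,6\tau]$, let $f_b=\mathcal N[b-w,b+2w]/w$. Each $y$ in the definition of $D(w)$ can be written as $b-a$ with $J\le a<2J$. By (5.6), up to negligible terms,
$$\frac{\mathcal N[y,y+w]}w\le Q^af_b,\qquad Q^{a+v}f_b\le\frac{\mathcal N[y-v-2w,\,y-v+3w]}w\quad(|v|\le J/2).$$
There are $O(\tau^2)$ negligible terms, and all are at most $A$ outside probability $C/A$. On the remaining event, $D(w')\le A$ implies that the sum of $Q^{a+v}f_b$ over any $w'$ consecutive values of $v$ is at most $CAw'$.

Define the *low* set $B=\{\mathcal N(\mathbb R)\le A\tau\}$ and the *high* set $B'=\{\mathcal N(\mathbb R)>A\tau^{10}\}$. Split $f_b=f_b^0+f_b^1$, where $f_b^1=f_bI_{B'}$. Then $\|f_b^0\|_2^2\le20A\tau^{11}$.

We first bound $Q^af_b^0$. Fix $k\in\mathcal F$ whose transform $\int k(x)e^{-\mathrm i\omega x}dx$ equals one on $[-1,1]$, and set
$$\kappa_v=\frac1{w'}\,k\Big(\frac v{w'}\Big)\exp\Big(-\frac{v^2}{2Lw'^2}\Big).$$
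For $\lambda\in[0,1]$ and $a\ge J$,
$$\Big|\lambda^a-\sum_{|v|\le J/2}\kappa_v\lambda^{a+v}\Big|\le Ce^{-L/4}.\tag{5.8}$$
To check this, write $\lambda=e^{-\vartheta/w'}$. If $\vartheta>1/2$, every power in (5.8) is at most $e^{-L}$. If $\vartheta\le1/2$, extending $\sum_v\kappa_v\lambda^v$ to all integers costs $O(e^{-L})$. By Poisson summation, the extended sum is the sum of the Fourier transform of $k(x)e^{-x^2/(2L)}$ over the points $2\pi lw'-\mathrm i\vartheta$, $l\in\mathbb Z$. That transform is the transform of $k$ convolved with the $N(0,1/L)$ density. The term $l=0$ is thus $1+O(e^{L/8-L/2})$, and the other terms total $O(e^{-L})$.

By (5.8), the spectral theorem and Chebyshev's inequality, outside probability $C/A$ we have, for all $b$ and $a$,
$$Q^af_b^0\le A+\sum_{|v|\le J/2}|\kappa_v|\,Q^{a+v}f_b .$$
Since $|\kappa_v|\le Cw'^{-1}(1+|v|/w')^{-2}$, the right side is at most $CA$ when $D(w')\le A$.

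For large $K_0$, the event in (5.7) therefore forces $Q^af_b^1>A$ for some $b$ and some $a\le2J$. By Lemma 5.3, (5.7) will follow from
$$\Sigma:=\sum_b\mathbb E\big[f_b^1(\mathcal D_0);\ \mathcal D_a\in B\text{ for some }1\le a\le2J\big]\le C.\tag{5.9}$$

**Step 4: a path passes from high to low only once.** Let $E_c$ be the event that

- $y_c\in\bigcup_b[b-w,b+2w]$,
- $\mathcal D_c\in B'$, and
- $\mathcal D_{c+a}\in B$ for some $1\le a\le2J$.

Then $\Sigma=w^{-1}\int\mu(dz)\int_{|x|\le10\tau}\mathbb P_{z,x}(E_0)\,dx$. Only irregular paths contribute when $|x|>8\tau$. Use $\mathbb P_{z,x-c}(E_0)=\mathbb P_{z,x}(E_c)$ and average over $0\le c<\tau$. This gives
$$\Sigma\le1+\frac1{w\tau}\int\mu(dz)\int_{|x|\le9\tau}\mathbb E_{z,x}\,\#\{c<\tau:E_c\text{ occurs}\}\,dx.\tag{5.10}$$
For $a<c<\tau$,
$$\int\mu(dz)\int_{|x|\le9\tau}\mathbb P_{z,x}(\mathcal D_a\in B,\ \mathcal D_c\in B')\,dx\le A\tau\,\mathbb P(B')\le20\tau^{-8}.$$
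Here we used that the integrated density of $\mathcal D_a$ is at most $\mathcal N(\mathbb R)$, which is at most $A\tau$ on $B$. Paths that visit $B$ and later $B'$ before time $\tau$ therefore contribute $O(1)$ to (5.10). So do irregular paths.

Consider any other path, and suppose that $E_c$ and $E_{c'}$ occur with $c<c'<\tau$. Then $c'-c\le2J$, since otherwise a visit to $B$ would precede the visit to $B'$ at time $c'$. By regularity, $c'-c$ is also within $3w$ of $y_c+J\mathbb Z$. The count in (5.10) is thus at most $Cw$. This proves (5.9), and hence (5.7).

**Step 5: iteration.** Start with $w_0=\lfloor\tau/(12L)\rfloor$ and set $w_{l+1}=\lceil L^2\sqrt{w_l}\rceil$. Stop at the first $l_*$ with $w_{l_*}\le L^5$. Then $l_*\le C\log\log\tau$.

Outside probability $20/A$ we have $\mathcal N(\mathbb R)\le A\tau$, and then $D(w_0)\le13LA$. Apply (5.7) with $13LK_0^lA$ in place of $A$, and sum over $l$. This gives
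$$\mathbb P\{D(w_{l_*})>13LK_0^{l_*}A\}\le C/A .$$
The map $m_\circ^{-1}$ sends unit intervals to intervals of bounded length. The part of the integral defining $Z$ with $|y_z(x)|>3\tau$ is negligible. Thus $Z\le L^5D(w_{l_*})$ up to a negligible term. Since $K_0^{l_*}\le(\log\tau)^C$, we obtain (5.5). ∎

*Proof of Theorem 3.1.* Let $z=(i,v)$ be uniform on the product of $\mathcal H_0$ and the unit sphere, and define
$$g_z=v^\top\bar\zeta_i+16|\zeta_i|I(O_i)-\beta_z,$$
where $\beta_z$ makes the mean zero. By (5.1), $0\le N\beta_z\le17\gamma^2$, and the hypotheses of Proposition 5.4 hold. For $1/2\le r\le3$ we have $S_i^+(rv)\le\Lambda_z(\tau\log r)+1$.

On $\mathcal E_i\cap\{M_i^+\ge s\}$, (5.3) gives $S_i^+\ge s-1$ on a ball of radius $\tau^{-1/2}$ around $\hat u$. In polar coordinates, with $x=\tau\log r$,
$$\frac{c_\tau e^s}p\sum_{i\in\mathcal H_0}I(\mathcal E_i,\,M_i^+\ge s)\le Ce^s\int\mu(dz)\int_{-2\tau}^{2\tau}I\{\Lambda_z(x)\ge s-2\}\,dx\le CZ .$$
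Write $Z_\tau$ for this $Z$. Combining the last bound with (5.2), (5.4) and Lemmas 5.1 and 5.2,
$$\sup_{t\le2\tau^*}\frac{V(t)}{pG(t)}\le\frac1{G(2\tau_0)}+C\sum_\tau(Z_\tau+R_\tau),\qquad R_\tau\ge0,\quad\mathbb ER_\tau\le C/\tau .$$
There are $O(\log\log p)$ windows. Since $\alpha\ge1/p$, we have $\hat t\le G^{-1}(p^{-2})\le2\tau^*$ for large $p$. Now apply (2.1), the bound $\mathrm{FDP}\le1$ and Proposition 5.4. Bounded values of $p$ are covered by enlarging $C_d$. ∎

### 5.3 Proof of Theorems 3.2 and 3.3

Enlarging $\eta$, we may assume that $\tau^*r_p\le\eta$. Call a pair $i\ne j$ *weak* if $\rho_{ij}\le r_p$. For weak pairs, $\tau\rho_{ij}\le\gamma$.

**Lemma 5.5.** *Let $a,a'$ range over a bounded subset of $\mathbb C$ with real parts in $[-1/2,0]$. For $u,v\in\mathbb C^d$ of norm at most 8, we have $\mathbb Ee^{(1+a)S_i(u)+(1+a')S_j(v)}=e^{\Phi(u,v)}$, where $\Phi$ is analytic and*
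$$\begin{aligned}\Phi={}&\tfrac\tau2\{a(1+a)u^\top u+a'(1+a')v^\top v\}+\tau(1+a)(1+a')\,u^\top\mathbb E[\xi_i\xi_j^\top]\,v\\&+O\{\gamma+\gamma\tau(|a|+|a'|+\rho_{ij})\}.\end{aligned}$$
*The same holds with the factor and the terms for $j$ omitted.*

*Proof.* Off $O_i\cup O_j$, expand each factor by
$$(1+x)^{1+a}=1+(1+a)x+\tfrac12a(1+a)x^2+O(|a||x|^3).$$
In the product, every term of degree above two carries a factor $a$ or $a'$. These terms total $O\{(|a|+|a'|)\gamma(|\zeta_i|^2+|\zeta_j|^2)\}$.

On $O_i\cup O_j$, both the product and its quadratic approximation are $O\{(1+\max(|\zeta_i|,|\zeta_j|))^2\}$. By (5.1), they contribute $O(\gamma/N)$. Take expectations and then logarithms, using $\tau/N\le2\gamma^2$. ∎

Write $\psi(y)=\int\hat\psi(\omega)e^{\mathrm i\omega y}d\omega$. The Gaussian counterpart of $\mathbb EF_i$ is
$$F^0(s)=\tau\iint\hat\psi(\omega)e^{-\mathrm i\omega s}\chi(u)\,e^{\mathrm i\omega(1+\mathrm i\omega)\tau|u|^2/2}\,du\,d\omega .$$
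Substitute $\omega=\vartheta/\tau$. The $u$-integral becomes $\int h(x)e^{(\mathrm i\vartheta-\vartheta^2/\tau)x}dx$, which decays rapidly in $\vartheta$, uniformly in $\tau$. Hence $|F^0|\le C$ and $|(F^0)'|\le C/\tau$. Dominated convergence gives
$$F^0(s)=h(s/\tau)\int\psi+o(1)\quad\text{uniformly in $s$, as }\tau\to\infty.\tag{5.11}$$

**Lemma 5.6.** *We have $|\mathbb EF_i-F^0|\le C\sqrt\gamma$. For weak pairs, $l\in\{0,1\}$ and all $s$,*
$$\big|\mathbb E\,(F_i-F^0)^{(l)}(s)\,(F_j-F^0)^{(l)}(s)\big|\le C\sqrt\gamma\,\tau^{-2l}.$$
*For unit intervals $K,K'$, we have $\mathbb E\nu_i(K)\le C$ and, for weak pairs, $\mathbb E\nu_i(K)\nu_j(K')\le C$.*

*Proof.* Apply Lemma 5.5 with $a=\mathrm i\omega$ and $a'=\mathrm i\omega'$. Let $\Phi^0$ be the first term of $\Phi$, and let $r=1+\tau(|\omega|+|\omega'|)$. Then $\Phi-\Phi^0=O(\gamma r)$. By Cauchy's estimates, the same bound holds for each derivative on the support of $\chi(u)\chi(v)$.

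On that support, $|e^{\Phi^0}|\le1$ and $|e^\Phi|\le\mathbb Ee^{S_i(u)+S_j(v)}\le C$. So $|e^\Phi-e^{\Phi^0}|\le C\gamma r$.

For $r\ge2$ we also have $|\nabla\Phi|\ge cr$, because the support avoids $u=0$ and $v=0$. Every derivative of $\Phi$ is $O(r)$. Integrating by parts eleven times with the operator $|\nabla\Phi|^{-2}\,\overline{\nabla\Phi}\cdot\nabla$ bounds $\iint\chi(u)\chi(v)e^\Phi$ by $Cr^{-11}$. The same holds for $\Phi^0$. The geometric mean of the two estimates is
$$\Big|\iint\chi(u)\chi(v)(e^\Phi-e^{\Phi^0})\,du\,dv\Big|\le C\sqrt\gamma\,r^{-5}.$$
Multiply by $\tau^2|\omega\omega'|^l|\hat\psi(\omega)\hat\psi(\omega')|$ and integrate. For all $s,s'$, this gives
$$\mathbb EF_i^{(l)}(s)F_j^{(l)}(s')=(F^0)^{(l)}(s)\,(F^0)^{(l)}(s')+O(\sqrt\gamma\,\tau^{-2l}).$$
With one factor, the argument gives $\mathbb EF_i^{(l)}=(F^0)^{(l)}+O(\sqrt\gamma\,\tau^{-l})$. Expanding the product proves the first two claims. For the last, choose $\psi\ge I_{[0,1]}$. ∎

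The next lemma recovers the tail of $M$ from $\nu$, using band-limited majorants as in Tauberian theory. Jing, Liu, Wang and Zhou (2026) use a related inversion to recover a radial tail from projected tails.

**Lemma 5.7.** *Given $\varepsilon>0$, there are $\psi^\pm\in\mathcal F$ with $|\int\psi^\pm-1|\le\varepsilon$ and the following property. For large $\tau$ and small $\gamma$, on $\mathcal E$ and for all $s$,*
$$\int\psi^-(y-s)\,\nu(dy)\le c_\tau e^sI(M\ge s)\le\int\psi^+(y-s)\,\nu(dy).$$

*Proof.* Let $k\in\mathcal F$ be a probability density, and let $k_r=r^{-1}k(\cdot/r)$. A bounded, rapidly decreasing $g\ge0$ is majorized by the following element of $\mathcal F$:
$$\Big(\int_{-1}^1k\Big)^{-1}\,k_r*\sup_{|x|\le r}g(\cdot+x).$$
Apply this to $g=|f_0-f_0*k_r|$, where $f_0(y)=e^{-y}I(y\ge0)$, and let $r\to0$. By dominated convergence, we obtain $f^-\le f_0\le f^+$ in $\mathcal F$ with $\int(f^+-f^-)\le\varepsilon/2$.

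The characteristic function of $\chi^2_d$ has no zeros. Hence $f^\pm(a)=\mathbb E\phi^\pm(a-\chi_d^2/2)$ for some $\phi^\pm\in\mathcal F$ with the same integrals. For $\phi=\phi^\pm$, let
$$g_0(a)=\sup_{q\ge0}e^{-q/2}(|\phi|+|\phi'|)(a-q),$$
which is rapidly decreasing. The function $q\mapsto e^{-q}\phi(a-q)$ and its derivative are bounded by $e^{-q/2}g_0(a)$. By (5.3), and because $\chi=1$ near $\hat u$,
$$\Big|\int\phi^\pm(y-s)\,\nu(dy)-c_\tau e^Mf^\pm(M-s)\Big|\le C(\sqrt\gamma+e^{-c\tau})\,c_\tau e^Mg_0(M-s).$$
Also $\nu[M-1,M]\ge c\,c_\tau e^M$. Choose $g_1\in\mathcal F$ with $g_1(y)\ge\sup_{0\le x\le1}g_0(y+x)$ for both signs. The error above is then at most $C(\sqrt\gamma+e^{-c\tau})\int g_1(y-s)\,\nu(dy)$. Take $\psi^\pm=\phi^\pm\pm\varepsilon g_1/(2\int g_1)$. ∎

*Proof of Theorem 3.2.* **Bounded thresholds.** Condition (C1) with $\eta\to0$ implies Lindeberg's condition. It follows that $\max_k|\xi_{ki}|=o_P(\sqrt N)$ and $N^{-1}\sum_k\xi_{ki}\xi_{ki}^\top\to I_d$ in probability. The usual quadratic expansion (Owen, 1990) gives
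$$\ell_i=\Big|N^{-1/2}\sum_k\xi_{ki}\Big|^2+o_P(1)$$
along any sequence of null indices. For weak pairs, the two limits are independent $\chi^2_d$ variables. Under (C2), only $o(p^2)$ pairs are not weak. Chebyshev's inequality and monotonicity now give (3.2) and (3.3) for $t\le2\tau_0$.

**Reduction for larger thresholds.** Build $F_i^\pm$ from $S_i^\pm$ and $\psi^\pm$. By (5.2) and Lemmas 5.1, 5.2 and 5.7, for $s\in[\tau,2\tau]$,
$$F_i^-(s)-R_i\le c_\tau e^sI(\ell_i\ge2s)\le F_i^+(s)+R_i,\tag{5.12}$$
where $R_i\ge0$ does not depend on $s$ and $\mathbb ER_i\le C/\tau$. Take expectations and use Lemma 5.6, (5.4) and (5.11). Letting $n\to\infty$, then $\tau_0\to\infty$, then $\varepsilon\to0$ proves (3.2).

In the same way, (3.3) follows if, for each fixed $\psi\in\mathcal F$,
$$\sum_\tau\mathbb E\sup_{s\in[\tau,2\tau],\ 2s\le t_p}\Big|\frac1p\sum_{i\in\mathcal H_0}\{F_i(s)-F^0(s)\}\Big|\to0.\tag{5.13}$$

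Define $b$ by $G(2b)=p^{\theta-1}$. Then $b\sim(1-\theta)\log p$ and $b-t_p/2\to\infty$. On the window in (5.13), we have $b-s\ge j_\tau:=\max(b-t_p/2,\,b-2\tau)$.

Let $F_i^b$ be $F_i$ with $\nu_i$ restricted to $(-\infty,b]$. By the last claims of Lemma 5.6, $\mathbb E\sup|F_i-F_i^b|\le C/j_\tau$. By the same claims, replacing $F$ with $F^b$ changes the bounds for weak pairs by $O\{(b-s)^{-4}\}$. It remains to treat the other pairs and the diagonal. The estimates below also hold for derivatives in $s$, since $\psi'\in\mathcal F$.

**Pairs that are not weak.** Take $a=a'=-\rho_{ij}/(1+\rho_{ij})$ in Lemma 5.5. The explicit terms of $\Phi$ then sum to at most zero for real $u,v$. Since $e^S\le e^{(1+a)S-ab}$ when $S\le b$,
$$\mathbb E|F_i^b(s)F_j^b(s)|\le C\tau^2\exp\Big\{(2+C\gamma)\frac{b\rho_{ij}}{1+\rho_{ij}}\Big\}.$$
By (C2), the sum over these pairs is at most $p^2\tau^2\Xi$, where $\Xi=o(b^{-4})$ does not depend on $\tau$.

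**The diagonal.** On $\mathcal G$, if $S(u)\ge k$ and $S(v)\ge k$, then
$$S\{(u+v)/2\}\ge k+\tau|u-v|^2/16 .$$
Lemma 5.6, with a slightly wider cutoff, gives
$$\tau\int_{1/8\le|u|\le4}\mathbb P\{S(u)\ge y\}\,du\le Ce^{-y}.$$
Use this bound for the midpoint when $|u-v|\le1/4$. Use Markov's inequality when $|u-v|>1/4$, and Lemma 5.1 on $\mathcal G^c$. The result is
$$\mathbb E\nu[k,k+1]^2\le C\tau^2e^{2k}\big(\tau^{-1-d/2}e^{-k}+e^{-k-\tau/256}\big)+C\le C(c_\tau e^k+1).$$
Moreover, $c_\tau e^bG(2b)\le C(b-s)^{d/2}$. Minkowski's inequality and the rapid decay of $\psi$ now yield
$$\mathbb EF_i^b(s)^2\le C(b-s)^{-4}/G(2b)\le Cp\,(b-s)^{-4}.$$

**Conclusion.** Let $D=p^{-1}\sum_{i\in\mathcal H_0}(F_i^b-F^0)$. The preceding bounds, together with $\mathbb E|F_i^b|+|F^0|\le C$ and its analogue for derivatives, give
$$\|D^{(l)}(s)\|_2\le C\{\gamma^{1/4}\tau^{-l}+(b-s)^{-2}+\tau\sqrt\Xi\},\qquad l=0,1.$$
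Since $\sup|D|\le|D(\tau)|+\int|D'|$, the term of (5.13) indexed by $\tau$ is at most $C(\gamma^{1/4}+1/j_\tau+\tau^2\sqrt\Xi)$. The sum over dyadic $\tau\le b$ is at most
$$C\Big\{\eta^{1/4}+\frac1{b-t_p/2}+\frac{\log b}b+b^2\sqrt\Xi\Big\}\to0 .$$
This proves (5.13). ∎

*Proof of Theorem 3.3.* (i) We have $pG(b_p)\asymp(\log p)^{1/2}$ and $pG(a_p)\asymp(\log p)^{-1/2}$. On $\{\hat t\le b_p\}$, use (2.1) and (3.3). By (3.2), the probability that any null statistic reaches $a_p$ tends to zero.

(ii) Choose $k_p$ with $k_p/p^\theta\to\infty$ and $\mathbb P\{R(\hat t)\ge k_p\}\to1$. Apply (2.1) and (3.3) with $t_p=G^{-1}(\alpha k_p/p)$.

In both parts, the FDR statement follows by bounded convergence. ∎

### 5.4 Proof of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* For $i\in\mathcal S$, let $v$ be the direction of $\Omega_i^{-1/2}\sigma_i$, and let $\lambda=\sqrt{c\log p/N}$. Then
$$\ell_i\ge2\sum_k\log(1+\lambda^2+\lambda v^\top\xi_{ki}).$$
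The tail condition gives $\lambda\to0$, $\lambda\max_k|\xi_{ki}|=o_P(1)$ and $\sum_k(v^\top\xi_{ki})^2=N\{1+o_P(1)\}$. Also $\lambda\sum_kv^\top\xi_{ki}=O_P(\sqrt{\log p})$. A second-order expansion gives $\ell_i\ge\{c+o_P(1)\}\log p$, with the convergence in probability uniform in $i$.

Fix $c'\in(2(1-\theta),c)$. By Markov's inequality, a fraction $1-o_P(1)$ of $\mathcal S$ exceeds $c'\log p$. Since $pG(c'\log p)=o(\alpha p^\theta)$, we have $\hat t\le c'\log p$ with probability tending to one. ∎

*Proof of Theorem 3.5.* Let $L_i$ be the likelihood ratio of phenotype $i$ given the markers. Its mean under the alternative is
$$\{1+\beta^2\pi/(1-\pi)\}^n\le p^{(1-\theta)/2}.$$
Hence only a fraction $o_P(1)$ of the $p_1$ alternatives have $L_i>p^{3(1-\theta)/4}$. Every index below that bound has posterior probability $O(p^{-(1-\theta)/4})$ of being an alternative.

A procedure that makes $R$ rejections therefore makes $o_P(1)(p_1+R)$ true discoveries. On $\{\mathrm{FDP}\le\alpha'\}$ we have $R\le p_1/(1-\alpha')$, and the claim follows. ∎

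### 5.5 Proof of Proposition 3.6

Let $t_n=n^{2/3}$ and $f=\bar Y$. For a null index, put $q(f)=\mathbb P(T_i\ge t_n\mid f)$ and $\bar q=\mathbb Eq(f)$. Up to probability $e^{-cn}$, we may restrict $f$ to a small neighborhood of $1/2$, and the case frequencies in the two marker groups to a small neighborhood of $1/4$.

Let $x=\bar X_i$, and let $r$ be the sample correlation. Put $\kappa=s(f)s(x)$, where $s(x)=(1-2x)/\sqrt{x(1-x)}$. Direct calculation gives $T_i=nv^2$, with $v=r(1+\kappa r-r^2)^{-1/2}$. The pair $(x,v)$ is an analytic local coordinate system for the two case frequencies.

By Stirling's formula, each lattice point has conditional probability of order $n^{-1}e^{-n\mathcal I}$, where
$$\mathcal I=K(x)+\frac{r^2}2-\frac{\kappa r^3}6+O(r^4)=K(x)+\frac{v^2}2+v^3A(f,x,v).$$
Here $K(x)\asymp(x-1/4)^2$ is the Bernoulli divergence, $A$ is analytic, and $A(f,x,0)=\kappa/3$.

One lattice step changes $n\mathcal I$ by $O(1)$ and $v$ by $O(1/n)$, so the sum over $|v|\ge n^{-1/6}$ is comparable to the corresponding integral. Integrate first in $v$, using $\partial_v\mathcal I\asymp v$. Then integrate in $x$, using that $A$ is Lipschitz. Uniformly in $f$,
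$$q(f)\asymp q^*(f):=n^{-1/3}e^{-t_n/2}\sum_\pm\exp\{\mp\sqrt n\,A(f,\tfrac14,\pm n^{-1/6})\}.$$

Put $z=\sqrt n(f-1/2)$. Then $|\log\{q^*(f)/q^*(1/2)\}|\le C|z|$, so
$$\bar q\asymp q^*(1/2)=e^{-\{1/2+o(1)\}t_n}.$$
Since $\partial_fA(1/2,1/4,0)\ne0$, for one sign of $z$ we have $q^*(f)\ge\frac12e^{c|z|}q^*(1/2)$. By the central limit theorem, $q(f)/\bar q$ exceeds any given constant with probability bounded away from zero.

Take $p_1=\lceil p\bar q/\alpha\rceil$, so that $p_1\to\infty$ and $p_1=o(p)$. Let all alternatives equal one binary variable whose correlation with $Y$ is $1/2$. With probability tending to one their statistics exceed $t_n$, and then B-H rejects every index with $T_i\ge t_n$.

Given the markers, the number $V$ of such null indices is binomial with mean $p_0q(f)\sim\alpha p_1q(f)/\bar q$. Thus $V/p_1$ exceeds any given constant with probability bounded away from zero. Since $\mathrm{FDP}\ge V/(V+p_1)$, the proposition follows. ∎

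## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. B*, 57, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.*, 29, 1165–1188.

Cai, T., Cai, T. T., Liao, K. and Liu, W. (2019). Large-scale simultaneous testing of cross-covariance matrices with applications to PheWAS. *Statistica Sinica*, 29, 983–1005.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *J. Amer. Statist. Assoc.*, 102, 1282–1288.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.*, 50, 3091–3118.

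Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. *J. Statist. Plann. Inference*, 138, 3176–3188.

Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). A geometric proof of multivariate self-normalized moderate deviations via ridge regularization. arXiv:2611.05822.

Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica*, 69, 1661–1672.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.

Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale t-tests with false discovery rate control. *Ann. Statist.*, 42, 2003–2025.

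Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.*, 18, 90–120.

Rota, G.-C. (1962). An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.*, 68, 95–102.

Stein, E. M. (1961). On the maximal ergodic theorem. *Proc. Nat. Acad. Sci. USA*, 47, 1894–1897.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. Roy. Statist. Soc. B*, 84, 822–852.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. Roy. Statist. Soc. B*, 86, 1–27.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.
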